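\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of the Lipschitz Regularity\\ of One-Step Posterior Transport in Function Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cheng, Wang and Wang that the time-averaged flow-matching velocity between a Gaussian-tail posterior and a prior-aligned Gaussian source has a dimension-independent Lipschitz constant. The proof uses the conditional density of the path velocity, which is regular on the whole time interval. One differentiation expresses the Jacobian through two covariance matrices, and one integration by parts bounds both. The argument involves no score function and no cancellation of endpoint singularities. It gives explicit constants and does not need the Hessian bound assumed in the original theorem. We also verify that it applies in the infinite-dimensional space itself.
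\end{abstract}

\section{Introduction}
In a Bayesian inverse problem for a PDE the unknown is a function, so estimates for a posterior sampler should survive mesh refinement \cite{stuart}. Flow matching \cite{lipman,liu} produces samples by following a velocity field that connects a Gaussian source to the target, and Mean Flows \cite{geng} replace the time integration by one evaluation of an averaged velocity. Cheng, Wang and Wang \cite{cww} brought this construction to function spaces. Their main theoretical result \cite[Theorem~5]{cww} concerns a posterior proportional to $e^{R}\mathcal N(0,A)$ and a source $\mathcal N(0,C)$ with $C$ comparable to $A$. It bounds the Lipschitz constant of the time-averaged velocity by
\begin{equation}\label{eq:original}
L_v=\Theta_0+\Theta_1(M_2+M_1^2),\qquad
M_1=\|C^{1/2}\nabla R\|_\infty,\quad M_2=\|C\nabla^2R\|_\infty,
\end{equation}
and that of the associated one-step map by $1+L_v$. Only the comparability of $A$ and $C$ enters $\Theta_0$ and $\Theta_1$.

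The proof in \cite{cww} is written in Galerkin coordinates and follows the Gaussian-tail analysis of \cite{ww,mw}. Tweedie's formula converts the velocity into a score, at the price of a factor $(1-t)^{-1}$. Gaussian conditioning then splits the marginal density into a Gaussian and a smoothed likelihood, whose logarithm is differentiated twice. A computation by functional calculus finally removes the singular factor from each of the resulting terms.

A second line of work, on heat flows, assumes only a bound on the gradient of the perturbation. Fathi, Mikulincer and Shenfeld \cite{fms} obtain Lipschitz transport maps in this setting, and Gao, Huang and Jiao \cite{ghj} use their semigroup estimate to bound the velocity Jacobian when $A=C=I$. Brigati and Pedrotti \cite{bp} bound the covariance of a log-Lipschitz perturbation of a strongly log-concave measure by combining the Brascamp--Lieb inequality with a Wasserstein estimate. The log-Hessian bounds they deduce blow up as the noise vanishes. St\'ephanovitch \cite{steph} allows H\"older perturbations, with a two-sided Jacobian bound of order $1/t$ in our time convention.

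\medskip
The present proof rests on two choices. First, we work with the conditional law of the \emph{path velocity}, whose density is recorded by Mena, Kuchibhotla and Wasserman \cite[Lemma~1]{mkw}. This law does not degenerate at either end of the time interval, so there is no singularity to cancel. As usual \cite{bdd,ghj}, the derivative of a conditional mean is a conditional covariance. Second, we observe that the classical integration-by-parts identity of Stein for this density involves the same two matrices as that derivative. It gives a scalar quadratic inequality that bounds both. This yields a covariance estimate of the type in \cite{bp} without any functional inequality, and $R$ is differentiated only once.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:theory} states and proves the theorem, and its first subsection replaces the whole of the proof in \cite{cww}. Section~\ref{sec:example} tests the statement on an explicit example, and Section~\ref{sec:conclusion} sums up.

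\section{Preliminaries}\label{sec:prelim}
We recall the transport in Section~\ref{subsec:transport} and the norm in which it is measured in Section~\ref{subsec:geometry}. The observation $y_{\mathrm{obs}}$ is fixed throughout and omitted from the notation.

\subsection{Flow matching and the one-step map}\label{subsec:transport}
Let $\pi$ be the posterior on a separable Hilbert space $\mathcal H$, and let $\rho_C=\mathcal N(0,C)$ be a Gaussian source with trace-class covariance. For independent $X\sim\pi$ and $\Xi\sim\rho_C$, and for $t\in[0,1]$, put
\[
Z_t:=(1-t)X+t\Xi,\qquad V:=\Xi-X,\qquad v(z,t):=\mathbb E[V\mid Z_t=z].
\]
As in \cite[Theorem~5]{cww}, the averaged velocity and the one-step map are
\begin{equation}\label{eq:w}
w(z,r,t):=\frac1{t-r}\int_r^t v(z,\tau)\,d\tau\quad(0\le r<t\le1),
\qquad \mathcal T(z):=z-w(z,0,1).
\end{equation}
The point $z$ is held fixed in this integral. Averages along trajectories are discussed in Section~\ref{sec:example}.

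\subsection{The $C$-geometry}\label{subsec:geometry}
The Cameron--Martin space of $\rho_C$ is $E=C^{1/2}\mathcal H$, with norm $\|h\|_C=\|C^{-1/2}h\|_{\mathcal H}$. For a map $f$ whose domain is invariant under translation by $E$, we write $\Lip(f)\le L$ if
\[
\|f(z+h)-f(z)\|_C\le L\|h\|_C\qquad\text{for all $z$ in the domain and all }h\in E .
\]
All measures below live on the closure of $E$, so we may replace $\mathcal H$ by this closure and take $C$ injective. Let $(\phi_k)$ be an orthonormal eigenbasis of $C$ with eigenvalues $c_k>0$. We use coordinates $x=\sum_kx_ke_k$ in the basis $e_k:=\sqrt{c_k}\,\phi_k$. Then $\|\cdot\|_C$ is the Euclidean norm $|\cdot|$, and the coordinates of $\Xi$ are independent standard normals. Dot products, operator norms and covariance matrices $\Cov(a,b)=(\Cov(a_i,b_j))_{i,j}$ refer to these coordinates.

\section{Theory: conditional covariances and transport regularity}\label{sec:theory}
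We need only the following part of the Gaussian-tail assumption \cite[Assumption~2]{cww}.

\begin{assumption}[First-order Gaussian tail]\label{ass}
The posterior is $\pi(dx)\propto e^{R(x)}\mathcal N(0,A)(dx)$, where $R\in C^1(\mathcal H)$ and
\[
M_1:=\sup_x\|C^{1/2}\nabla R(x)\|_{\mathcal H}<\infty,
\qquad \kappa^{-1}C\le A\le\kappa C\quad\text{for some }\kappa\ge1 .
\]
\end{assumption}

By the closed graph theorem, a comparability constant $\kappa$ exists whenever $A$ and $C$ have the same Cameron--Martin space, as is assumed in \cite{cww}. The two operators need not commute. In our coordinates, $\mathcal N(0,A)$ has a covariance matrix $D$, and $R$ has a vector of partial derivatives $g$, with
\[
\kappa^{-1}I\le D\le\kappa I,\qquad |g|\le M_1 .
\]

\begin{theorem}[Dimension-free regularity of the one-step transport]\label{thm}
Let Assumption~\ref{ass} hold and set $L:=6\kappa^2(1+\kappa M_1^2)$. Then $\Lip(v(\cdot,t))\le L$ for every $t\in[0,1]$, and
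\[
\Lip(w(\cdot,r,t))\le L\quad(0\le r<t\le 1),\qquad \Lip(\mathcal T)\le1+L .
\]
\end{theorem}

Since $M_2\ge0$, this gives \eqref{eq:original} with $\Theta_0=6\kappa^2$ and $\Theta_1=6\kappa^3$. In infinite dimensions, $v$ denotes the explicit version \eqref{eq:version} of the conditional expectation.

\subsection{The dimension-free estimate}\label{subsec:finite}
\begin{proof}[Proof of Theorem~\ref{thm} in finite dimensions]
The linear substitution $X=Z_t-tV$, $\Xi=Z_t+(1-t)V$ has determinant one for every $t\in[0,1]$. Given $Z_t=z$, the density of $V$ at $u$ is therefore proportional to $e^{F(u,z)}$, where
\[
F(u,z)=R(z-tu)-\tfrac12|D^{-1/2}(z-tu)|^2-\tfrac12|z+(1-t)u|^2 .
\]
Up to terms that do not depend on $u$,
\begin{equation}\label{eq:NQ}
\begin{aligned}
\nabla_zF&=Nu+g(z-tu), & N&:=tD^{-1}-(1-t)I,\\
-\nabla_uF&=Qu+t\,g(z-tu),\qquad & Q&:=t^2D^{-1}+(1-t)^2I .
\end{aligned}
\end{equation}
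Here $\|N\|\le\kappa$, and $\|Q^{-1}\|\le2\kappa$ because $t^2+(1-t)^2\ge\frac12$.

Let $\Sigma:=\Cov(V,V)$ and $K:=\Cov(V,g(X))$, all covariances being conditional on $Z_t=z$. Differentiating $v=\int ue^F du\big/\int e^F du$, and expanding $\int\nabla_u[(u-v)e^F]\,du=0$, we get respectively
\begin{align}
\nabla_zv&=\Cov(V,\nabla_zF)=\Sigma N+K,\label{eq:jac}\\
I&=\Cov(V,-\nabla_uF)=\Sigma Q+tK.\label{eq:ibp}
\end{align}
Both steps are legitimate because $g$ is bounded, so that $e^F$ has Gaussian decay in $u$, locally uniformly in $(z,t)$.

Put $s:=\|\Sigma\|^{1/2}$. The Cauchy--Schwarz inequality gives $\|K\|\le M_1s$. By \eqref{eq:ibp}, $\Sigma=(I-tK)Q^{-1}$, and hence
\[
s^2\le2\kappa(1+M_1s)\le2\kappa+2\kappa^2M_1^2+\tfrac12s^2 .
\]
Thus $s^2\le4\kappa(1+\kappa M_1^2)$, and \eqref{eq:jac} yields
\begin{equation}\label{eq:bound}
\|\nabla_zv\|\le\kappa s^2+M_1s\le(4\kappa^2+2)(1+\kappa M_1^2)\le L .
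\end{equation}
An average of $L$-Lipschitz maps is $L$-Lipschitz, so the bounds for $w$ and $\mathcal T$ follow from \eqref{eq:w}.
\end{proof}

\subsection{The function-space setting}\label{subsec:infinite}
The argument above, like the one in \cite{cww}, is uniform in the Galerkin dimension. When $\dim\mathcal H=\infty$ there is no Lebesgue density, and a conditional expectation is defined only almost everywhere. We now specify $v$ and check that \eqref{eq:jac} and \eqref{eq:ibp} still hold. The estimate \eqref{eq:bound} then applies unchanged.

For a bounded matrix $S\ge0$ on $E=\ell^2$, let $\gamma_S$ be the centered Gaussian law with covariance matrix $S$. It lives on $\mathcal H$, since $\sum_kc_kS_{kk}<\infty$. We use two textbook facts about $U\sim\gamma_S$ \cite[Chapters~4 and~5]{bog}.
\begin{itemize}
\item[(a)] If $f:\mathcal H\to\mathbb R$ is continuous and $|f(x+h)-f(x)|\le c|h|$ for all $x\in\mathcal H$ and $h\in E$, then $e^{f(U)}$ has finite moments of all orders.
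\item[(b)] If $e$ is finitely supported, $\varphi\in C^1(\mathcal H)$, and $\varphi,\partial_{Se}\varphi\in L^2(\gamma_S)$, then $\mathbb E[(e\cdot U)\varphi(U)]=\mathbb E[\partial_{Se}\varphi(U)]$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm} in infinite dimensions]
\emph{Definition of $v$.} With $N,Q$ as in \eqref{eq:NQ}, let $P=P_t:=Q^{-1}N$, and set $Pz:=\sum_kz_kPe_k$ whenever this series converges in $\mathcal H$. It converges for $z\in E$, and it converges almost surely and in $L^2$ under every $\gamma_S$. Indeed, if $S$ is a multiple of $I$, the terms are independent and centered, with $\sum_k\|Pe_k\|_{\mathcal H}^2\le\|P\|^2\tr C$. In general, $Y\sim\gamma_S$ is the average of the two vectors $Y\pm Y'\sim\gamma_{\|S\|I}$, where $Y'\sim\gamma_{\|S\|I-S}$ is independent of $Y$.

If $R=0$, then $(V,Z_t)$ is Gaussian, with $\Cov(V,Z_t)=ND$ and $\Cov(Z_t,Z_t)=QD$. So $U:=V-PZ_t$ is independent of $Z_t$ and has covariance $I+D-Q^{-1}N^2D=Q^{-1}$. For general $R$, Bayes' formula therefore gives the version
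\begin{equation}\label{eq:version}
v(z,t)=Pz+\mathbb E_zU,
\end{equation}
where $\mathbb E_z$ is expectation under the probability measure proportional to $W_z\,\gamma_{Q^{-1}}$, with
\[
W_z:=e^{R(X)},\qquad X=z-tPz-tU .
\]
By (a), $W_z$ has all moments. By Cauchy--Schwarz, the covariances $\Sigma=\Cov(U,U)$ and $K=\Cov(U,g(X))$ under $\mathbb E_z$ are then bounded operators on $\ell^2$.

\emph{The two identities.} Fact (b) with $\varphi=(U_k-\mathbb E_zU_k)W_z$ gives $\Sigma=(I-tK)Q^{-1}$, which is \eqref{eq:ibp}. The derivative of $\log W_z$ with respect to $z$ in a direction $h\in E$ is $g(X)\cdot(I-tP)h$, which is uniformly bounded. We may thus differentiate each coordinate of \eqref{eq:version} under the integral:
\[
\partial_hv=Ph+K(I-tP)h=(I-tK)Q^{-1}Nh+Kh=(\Sigma N+K)h .
\]
This is \eqref{eq:jac}, so \eqref{eq:bound} holds. The mean value theorem, applied to $e\cdot v$ for finitely supported $e$, gives $\Lip(v(\cdot,t))\le L$.

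\emph{The time average.} Fact (b) with $\varphi=W_z$ gives $\mathbb E_zU=-tQ^{-1}\mathbb E_zg(X)$, which has norm at most $2\kappa M_1$. Hence the integrals \eqref{eq:w} converge on the linear space of those $z$ for which $\tau\mapsto P_\tau z$ is defined almost everywhere and integrable in $\mathcal H$. This space contains $E$. By Fubini's theorem it has full measure under every $\gamma_S$, and so under the source and the law of each $Z_t$. (If $A$ and $C$ commute it is all of $\mathcal H$, since $P_\tau$ is diagonal in a common eigenbasis.) Averaging the bound for $v$ gives the bounds for $w$ and $\mathcal T$.
\end{proof}

\section{An example}\label{sec:example}
A two-component Gaussian mixture shows that the power of $M_1$ in Theorem~\ref{thm} is optimal, and that the choice of average in \eqref{eq:w} matters. Take $\mathcal H=\mathbb R$, $A=C=1$ and $R(x)=\log\cosh(mx)$ with $m>0$. Then $\pi=\frac12\mathcal N(-m,1)+\frac12\mathcal N(m,1)$, $M_1=m$ and $M_2=m^2$. With $q=t^2+(1-t)^2$, conditioning on the mixture component gives
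\[
v(z,t)=\frac{2t-1}{q}\,z-\frac{tm}{q}\tanh\frac{(1-t)mz}{q},
\qquad
\int_0^1\partial_zv(0,t)\,dt=-\frac{m^2}2 .
\]
Thus $\mathcal T'(0)=1+m^2/2$, so any bound in terms of $\kappa$ and $M_1$ must grow at least quadratically in $M_1$.

Mean Flows \cite{geng}, and the sampler trained in \cite{cww}, average $v$ along a trajectory instead. The one-step map is then the flow of $v$ from time $1$ to time $0$. In finite dimensions, \eqref{eq:bound} and Gr\"onwall's inequality show that this flow map is $e^L$-Lipschitz, again uniformly in the dimension. No bound of the form $1+L_v$ can hold for it: in the example, $z=0$ is a stationary trajectory, at which the flow map has derivative $e^{m^2/2}$. The need for exponential constants in exact transport was already observed in \cite{fms}; see \cite[Remark~1.5]{bp}. Accordingly, \cite[Theorem~5]{cww} has to be read with the fixed-point average \eqref{eq:w} that appears in its statement.

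\section{Conclusion}\label{sec:conclusion}
The regularity theorem of \cite{cww} follows from the identities $\nabla_zv=\Sigma N+K$ and $I=\Sigma Q+tK$ for the conditional law of the path velocity. Alignment of the source with the prior enters the estimate only through the bounds on $N$ and $Q^{-1}$, and the likelihood enters only through $\|K\|\le M_1\|\Sigma\|^{1/2}$. In particular, the conclusion holds without any assumption on the second derivative of the log-likelihood.

\begin{thebibliography}{99}
\bibitem{bdd} J.~Benton, G.~Deligiannidis, and A.~Doucet. Error bounds for flow matching methods. arXiv:2305.16860, 2023.
\bibitem{bog} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{bp} G.~Brigati and F.~Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.
\bibitem{cww} Z.~Cheng, L.-L. Wang, and Z.~Wang. Preconditioned one-step generative modeling for Bayesian inverse problems in function spaces. arXiv:2603.14798, 2026.
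\bibitem{fms} M.~Fathi, D.~Mikulincer, and Y.~Shenfeld. Transportation onto log-Lipschitz perturbations. arXiv:2305.03786, 2023.
\bibitem{ghj} Y.~Gao, J.~Huang, and Y.~Jiao. Gaussian interpolation flows. arXiv:2311.11475, 2023.
\bibitem{geng} Z.~Geng, M.~Deng, X.~Bai, J.~Z. Kolter, and K.~He. Mean flows for one-step generative modeling. arXiv:2505.13447, 2025.
\bibitem{lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. In \emph{ICLR}, 2023.
\bibitem{liu} X.~Liu, C.~Gong, and Q.~Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. In \emph{ICLR}, 2023.
\bibitem{mkw} G.~Mena, A.~K. Kuchibhotla, and L.~Wasserman. Statistical properties of rectified flow. arXiv:2511.03193, 2025.
\bibitem{mw} X.~Meng and Z.~Wang. Pathway to $O(\sqrt d)$ complexity bound under Wasserstein metric of flow-based models. arXiv:2512.06702, 2025.
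\bibitem{steph} A.~St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
\bibitem{stuart} A.~M. Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numerica}, 19:451--559, 2010.
\bibitem{ww} X.~Wang and Z.~Wang. Wasserstein bounds for generative diffusion models with Gaussian tail targets. arXiv:2412.11251, 2024.
\end{thebibliography}
\end{document}
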